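# Sharp Learning Windows for Exact-Count Interventions on Deterministic Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

How often must a task occur in a corpus before it can be learned? Snæbjarnarson et al. (2026) study this question by forcing $K$ strings from a deterministic probabilistic automaton to contain exactly $N$ occurrences of a task. We determine when such a corpus suffices, given the true next-symbol distribution at every training prefix. Assume that different states have different next-symbol distributions, that the task's count satisfies a regularity condition, and that $K,N\to\infty$. Then the task is learned whenever

$$K^{1-1/D}\ll N\ll K^{1+1/H},$$

where $D$ and $H$ are explicit integers determined by the automaton and task. Outside this window, no learner can reliably distinguish the automaton from variants that use one additional symbol. The required count can therefore grow with the corpus, and more task data can hurt.

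Other protocols avoid this failure. For any topology with independent Dirichlet weights and almost surely distinct next-symbol distributions, one learner's correlational curve is $O(\log N/N)$, uniformly in $K$. Under the at-least-once intervention, for tasks given by sets of states, $\Theta((nk/\varepsilon)\log(n/\varepsilon))$ expected occurrences are necessary and sufficient for small worst-case Kullback–Leibler risk $\varepsilon$ with $n$ states and $k$ symbols. All results concern data requirements, with no limit on computation.

## 1 Introduction

A language model learns many tasks from one corpus, and some of them are rare. One would like to know how many examples each task needs. The usual evidence is correlational: train on many corpora and plot performance against the number of examples each happened to contain. Snæbjarnarson et al. (2026) point out that this number is confounded with other properties of the data source. Working with probabilistic automata, they *intervene* instead, drawing $K$ strings conditioned on containing exactly $N$ occurrences of the task. The resulting curves differ from the correlational ones.

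This leaves two questions open. What does the interventional curve measure? And how much task-specific data is actually needed?

For a first example, take their parity and star-free automaton (§5), and let the task be emitting the symbol $\mathtt a$. If $N\ll\sqrt K$, conditioning spreads the occurrences so thinly that, with high probability, no string contains two. The loop that generates $\mathtt{aa}^*$ is then never traversed. If $N\gg K^2$, the parity branch produces long strings slightly more cheaply and takes over the whole corpus. The branch $\mathtt{aa}^*$ disappears, although $\mathtt a$ is now very frequent. In both regimes the missing information is unavailable to every architecture.

Our main theorem locates these two thresholds for every automaton with distinct next-symbol distributions and every task with regular counts (Theorem 4.1). It follows that a schedule $N=N(K)$ permits learning all tasks with regular counts if and only if $\log N/\log K\to1$ (Corollary 4.2). The effect is not confined to extreme counts. On some automata, asking for 3% fewer occurrences than would naturally appear keeps the risk bounded below until the corpus is exponentially large in the number of states (Theorem 4.3).

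We then compare protocols. With Dirichlet weights and distinct next-symbol distributions, the correlational curve of a single learner decays like $\log N/N$ or faster, whatever the corpus size (Theorem 4.4). A gap between the two curves can thus arise because the intervention removes information (Corollary 4.5). Finally, for tasks given by sets of states, we find the minimax data requirement under the at-least-once intervention up to a universal constant (Theorem 4.6). A modified exact-count sampler attains the same upper bound, provided $N\le K$ and strings with zero and one occurrence both exist (Corollary 4.7).

## 2 Preliminaries

**Basics.** Logarithms are natural. We write $a\ll b$ for $a/b\to0$, and $a\asymp b$ when $a/b$ lies between positive constants. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the automaton and task.

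**Probabilistic Automata.** Fix an alphabet $\Sigma$ with $k\ge2$ symbols. A **deterministic probabilistic finite automaton** (DPFA) $\mathcal A$ has $n$ states, an initial state $q_0$, and a distribution $p_{\mathcal A}(\cdot\mid q)$ on $\Sigma\cup\{\mathrm{EOS}\}$ at each state. A **transition** is a pair $e=(q,\sigma)$ of positive weight $w_e=p_{\mathcal A}(\sigma\mid q)$. It ends the string if $\sigma=\mathrm{EOS}$, and otherwise has one target state.

We assume that every state is reachable and can reach an EOS transition. We write $p_{\mathcal A}(x)$ for the probability of a string, $\vec p(u)$ for that of a prefix, and $\delta(u)$ for the state reached by $u$. The automaton is **separated** if its states have pairwise different next-symbol distributions.

**Tasks.** A **task** is a nonempty set $T$ of transitions, and $S$ denotes their set of source states. The **count** $|x|_T$ is the number of times the path of $x$ uses $T$. The task is **state-level** if it contains every transition out of $S$, including EOS transitions. Put

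$$p_j=\mathbb P(|x|_T=j),\qquad \nu=\sum_{u:\,\delta(u)\in S}\vec p(u),\qquad \nu_+=\mathbb E\big[\,|x|_T\ \big|\ |x|_T\ge1\big].$$

Thus $\nu$ is the expected number of visits to $S$ per string.

**Decomposed Kullback–Leibler Divergence.** A **predictor** $\hat p$ assigns a next-symbol distribution to each prefix. Its loss is the state-wise decomposed divergence of Snæbjarnarson et al., averaged over $S$:

$$L_{\mathcal A}(\hat p)=\frac1\nu\sum_{u:\,\delta(u)\in S}\vec p(u)\,\mathrm D_{\mathrm{KL}}\big(p_{\mathcal A}(\cdot\mid\delta(u))\,\|\,\hat p(\cdot\mid u)\big).$$

## 3 A Statistical Model for Learnability

**Learners.** A **learner** is a possibly randomized map from corpora to predictors. As in the training protocol of Snæbjarnarson et al., corpora are **labelled**: each prefix comes with its true next-symbol distribution. Our lower bounds hold even if the learner is also told which corpus positions belong to $T$ and $S$.

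**Intervening and Conditioning.** Each protocol starts from $K$ independent strings.

1. The **exact-count intervention** conditions on their total count being $N$. We write $R_{\mathcal A}(K,N)$ for the learner's expected loss, or **risk**. Given a prior on $\mathcal A$, the interventional curve is $\mu_{\rm int}(K,N)=\mathbb E_{\mathcal A}R_{\mathcal A}(K,N)$.
2. The **at-least-once intervention** conditions on exactly $M$ strings having positive count.
3. The **correlational protocol** draws $\mathcal A$ from the prior and samples without constraint. Its curve $\mu_{\rm obs}(K,N)$ is the expected loss given that the total count is $N$.

**The Tracing Learner.** This learner identifies states by their labels and records every transition in the corpus. On a test prefix it follows recorded transitions and outputs the label it reaches. After the first unrecorded transition, it passes the remaining suffix to the universal predictor of Lemma C.4. It knows only $\Sigma$.

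## 4 Learning Under Count Constraints

### 4.1 The Learning Window

We first assume:

**(R1)** $p_0p_1>0$, and the count is unbounded.

The generating function $Z(z)=\sum_jp_jz^j$ is then rational, with a pole of some order $h\ge1$ at its radius of convergence $z_*\in(1,\infty)$. The pair $(\mathcal A,T)$ is **regular** if, in addition:

**(R2)** $p_j\asymp j^{h-1}z_*^{-j}$ for all large $j$.

This excludes periodic gaps. Given (R1), it holds whenever $z_*$ is the only pole of order $h$ on its circle. In particular, it holds if all transitions of $T$ leave one state, since the positive counts are then geometric.

For a transition $e$, let $Z_e(z)$ be the sum of $p_{\mathcal A}(x)z^{|x|_T}$ over strings that use $e$. We attach two integers to $e$.

- Its **depth** $d_e$ is the smallest count of a string that uses $e$.
- Its **deficit** $g_e$ is $h$ minus the order of the pole of $Z_e$ at $z_*$. The order is $0$ if there is no pole.

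A transition is **relevant** if its target lies in $S$ or can reach $S$. Let $D\ge1$ and $H\ge0$ be the largest depth and largest deficit of a relevant transition. The **effective corpus size** is

$$K_{\rm eff}=K\min\big\{(N/K)^D,\ (K/N)^H\big\}.$$

**Theorem 4.1 (Learning Window).** *Let $(\mathcal A,T)$ be regular and let $K,N\to\infty$.*

*(i) If $\mathcal A$ is separated, the tracing learner eventually satisfies $R_{\mathcal A}(K,N)\le C\exp(-cK_{\rm eff})$.*

*(ii) Suppose $\mathcal A$ leaves some symbol of $\Sigma$ unused. There are two pairs $(\mathcal A^\pm,T^\pm)$ such that, whenever $K_{\rm eff}$ stays bounded, every learner satisfies*

$$\liminf\ \max\{R_{\mathcal A},R_{\mathcal A^-},R_{\mathcal A^+}\}>0.$$

*Both pairs have at most $2n$ states and the same count distribution as $(\mathcal A,T)$. They are separated if $\mathcal A$ is.*

*When $N=O(K)$, neither part needs (R2).*

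*Proof.* See §C.3. ∎

That is, the threshold is $K_{\rm eff}\to\infty$, or equivalently $K^{1-1/D}\ll N\ll K^{1+1/H}$. There is no upper edge when $H=0$. The same threshold governs whole classes. Call a learner **consistent** on a class if its risk tends to zero on every member.

**Corollary 4.2 (Admissible Schedules).** *Let $K,N\to\infty$, and fix integers $D\ge1$ and $H\ge0$.*

*(i) Some learner is consistent on all separated regular pairs with exponents at most $D$ and $H$ if and only if $K^{1-1/D}\ll N\ll K^{1+1/H}$.*

*(ii) Some learner is consistent on all regular pairs, separated or not, if and only if $\log N/\log K\to1$.*

*Proof.* See §C.3. ∎

Keeping $N$ proportional to $K$ is therefore safe in the limit for a fixed regular pair. It can still be exponentially wasteful.

**Theorem 4.3 (Cost of a Small Reduction).** *For every integer $L\ge2$ and $0<\gamma\le1/4$, there is a family of separated binary DPFAs sharing one topology of $L+1$ states, one state-level task, and one value of $\nu$, with the following property. If*

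$$N\le(1-3\gamma)K\nu\qquad\text{and}\qquad K\le\tfrac12\exp(2\gamma L),$$

*then every learner has $R_{\mathcal A}(K,N)\ge\gamma/24$ for some member.*

*Proof.* See §C.4. ∎

Here $K\nu$ is the expected count without intervention.

### 4.2 The Correlational Curve

Fix a topology and draw the weights of different states independently. A state is **free** if its weights have a Dirichlet distribution. It is **pinned** if its EOS weight is a fixed number in $(0,1)$ and a Dirichlet distribution divides the remainder. Snæbjarnarson et al. pin their accepting states.

**Theorem 4.4 (Correlational Rate).** *Suppose $j$ states are pinned, the rest are free, and $\mathcal A$ is almost surely separated. Let $P_N$ be the marginal probability of total count $N$. For every task, every $K$, and every $N\ge2$ with $P_N>0$, the tracing learner satisfies*

$$\mu_{\rm obs}(K,N)\le C\Big(1+\log\frac1{P_N}\Big)^{j}\,\frac{\log N}{N}.$$

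*The constant depends only on the alphabet, topology and prior.*

*Proof.* See §C.5. ∎

Without pinned states, the bound is independent of $K$. With them, the extra factor is polylogarithmic whenever $P_N\ge K^{-O(1)}$.

**Corollary 4.5 (Interventional Floor).** *Take such a prior and a task satisfying (R1). Suppose some $q\in S$ has a nonconstant random label and is visited only by strings of count at least $d\ge2$. If $N\to\infty$ and $N=O(K^{1-1/d})$, then $\liminf\mu_{\rm int}(K,N)>0$ for every learner, even one that knows the topology and prior.*

*Proof.* See §C.3. ∎

### 4.3 The Optimal Amount of Task Data

Under the at-least-once intervention, the expected total count is $M\nu_+$. The next result needs no separation, regularity, mixing condition or length bound.

**Theorem 4.6 (Minimax Rate).** *Consider state-level tasks on DPFAs with at most $n$ states, under the at-least-once intervention.*

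*(i) One learner, which knows only $\Sigma$ and ignores the labels, has risk at most*

$$\frac{4nk\log(2n+N/k)}{N}$$

*for every $K$ and every $0<N\le(M+1)\nu_+$.*

*(ii) There are universal $c,C$ such that the following holds for $n\ge8$, integers $N\ge Cnk\log n$, and $1\le M\le\min\{K,N\}$. Every learner, even with labels, has risk at least $c\,nk\log(N/k)/N$ on some pair with $N\le M\nu_+\le2N$.*

*Proof.* See §C.6. ∎

In this range the minimax risk is $\Theta(nk\log(N/k)/N)$. Equivalently, a sufficiently small risk $\varepsilon$ takes $\Theta((nk/\varepsilon)\log(n/\varepsilon))$ expected occurrences.

**Constructing a budgeted sampler.** Exact counts are compatible with this rate. Assume $p_0p_1>0$ and $1\le N\le K$, and set $M=\lfloor N/(2\nu_+)\rfloor$.

1. Draw $M$ independent counts conditioned on being positive. Repeat until their sum is at most $N$.
2. While the remaining budget $b$ is positive, append a count conditioned to lie in $[1,b]$.
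3. Pad with zeros to obtain $K$ counts, and draw each string given its count.

Only the choice of per-string counts differs from the sampler of Snæbjarnarson et al. Their path sampler implements the last step unchanged.

**Corollary 4.7 (Budgeted Intervention).** *This sampler returns $K$ strings with total count exactly $N$. For every state-level task, the learner of Theorem 4.6(i), applied to the first $M$ strings, has risk at most $16nk\log(2n+N/k)/N$.*

*Proof.* Step 2 terminates because $p_1>0$, and there are at most $N\le K$ positive counts. By Markov's inequality, step 1 accepts with probability at least $1/2$. Hence the law of the first $M$ strings is at most twice their independent law. Apply Theorem 4.6(i), using $(M+1)\nu_+\ge N/2$. ∎

## 5 Case Studies in Three Settings

The first two cases use the automaton in Figure 1 of Snæbjarnarson et al., with $\eta\in(0,1)\setminus\{1/2\}$.

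| State | $\mathtt a$ | $\mathtt b$ | EOS |
|---|---|---|---|
| $q_0$ | $\eta$, to REP | $1-\eta$, to ODD | 0 |
| REP | 0.9, to REP | 0 | 0.1 |
| ODD | 0.45, to ODD | 0.45, to EVEN | 0.1 |
| EVEN | 0.5, to EVEN | 0.5, to ODD | 0 |

**Both Edges of the Window.** Let $T$ consist of the $\mathtt a$-transitions. Then

$$Z(z)=\frac{0.1\,\eta z}{1-0.9z}+\frac{0.1(1-\eta)(1-0.5z)}{0.775-0.95z+0.225z^2}.$$

The smallest pole is simple and comes from the parity branch: $z_*\approx1.105<10/9$. The pair is regular, and the transitions into REP have deficit $1$. The loop at REP has depth $2$, which is the maximum. The window is $\sqrt K\ll N\ll K^2$.

**Varying the Weights.** Now let $T$ consist of the $\mathtt b$-transitions. Use their prior, which pins REP and ODD. Every string visiting EVEN has at least three $\mathtt b$'s, so Corollary 4.5 applies with $d=3$.

For $2\le N\le K$ we also have $P_N\ge K^{-O(1)}$. Indeed, the number of strings entering the parity branch is beta-binomial, so it equals $N$ with probability at least $K^{-O(1)}$. Independently, the $\mathtt b$-weight at ODD is at most $1/N$ with probability at least $N^{-O(1)}$. Given both events, all $N$ strings have exactly one $\mathtt b$ with probability at least $(1+10/N)^{-N}\ge\exp(-10)$.

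Theorem 4.4 now gives $\mu_{\rm obs}=O(\log^3K/N)$. Thus, for $\log^3K\ll N=O(K^{2/3})$, the tracing learner's correlational loss vanishes, while every learner's interventional loss stays bounded away from zero.

**Long Chains.** Let $\mathtt a$ advance along states $q_0,s_1,\dots,s_D,f$. Every state may stop, $f$ always stops, and $q_0$ has a $\mathtt b$-loop. Let $T$ contain this loop and all transitions out of $s_1,\dots,s_D$. The count is a geometric variable plus an independent bounded one, and the pair is regular with exponents $(D,0)$.

Make all states free. Given $0<\alpha<1$, choose $D\ge1/(1-\alpha)$ and $N=\lceil K^\alpha\rceil$. Again $\mu_{\rm obs}\to0$ for the tracing learner, while $\liminf\mu_{\rm int}>0$ for every learner.

## 6 Conclusion

Fixing the number of occurrences of a task does not fix the information a corpus carries about it. For separated automata with regular counts, exact-count conditioning preserves that information within a window set by two integers. For state-level tasks, the at-least-once and budgeted interventions instead give a data requirement independent of corpus size. Causal learning curves should therefore be reported together with the corpus size and the rule that distributes occurrences among strings.

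## Impact Statement

This work is theoretical. Its likely effect is on the design and interpretation of controlled training experiments.

## A Limitations

The upper bounds concern computationally unrestricted learners, and the tracing learner needs exact labels. They do not describe LSTMs or transformers. In particular, we do not explain the gaps that Snæbjarnarson et al. observe for neural models under the at-least-once intervention. For symbol tasks we use the state-wise loss, since the per-symbol contribution can be negative.

Theorem 4.1 is asymptotic and excludes bounded counts. It also excludes periodic counts when $N/K$ is unbounded. Its alternatives can double the number of task states. Some enlargement is necessary, because a learner told that $S$ is one state, and shown its label, can output that label everywhere. Corollary 4.2, Theorem 4.3 and Corollary 4.5 use no such enlargement. The constant in Theorem 4.4 is at least exponential in $n$ as proved here.

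## B Related Work

The two interventions, the labelled training signal and the decomposed loss are due to Snæbjarnarson et al. (2026). They prove that their samplers are correct and study learning empirically. Work on exact-size generation, most recently Bodini and Durand (2026), concerns the cost of sampling. Spirtes and Scheines (2004) discuss how manipulations of an aggregate can have different effects depending on their implementation.

Relating conditioning to exponential tilting is classical (Diaconis and Freedman, 1988; Chetrite and Touchette, 2015). Our coverage lemma uses the methods of random allocations (Janson, 2012), where $K^{1-1/D}$ is the familiar threshold for a box to receive $D$ balls. Our contribution is the resulting two-sided criterion for learning automata and the comparison of protocols. Characteristic samples go back to Gold (1978). Adding states that the training data never reach is a standard device, used recently by Papazov et al. (2026).

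Clark and Thollard (2004) learn DPFAs efficiently under distinguishability and length assumptions. Bhattamishra et al. (2025) show that next-symbol supervision does not remove computational hardness in general. Minimax prediction rates have been studied for Markov chains (Hao et al., 2018; Han et al., 2021) and hidden Markov models (Han et al., 2024). Theorem 4.6 gives a task-specific counterpart for DPFAs of unknown topology. Its upper bound combines specialists (Freund et al., 1997) with online-to-batch conversion (Yang and Barron, 1999). Its lower bound adapts the rare-branch idea of Han et al. (2021), and its $nk\log n$ term parallels the VC dimension of automata (Ishigami and Tani, 1997).

## C Proofs

### C.1 What an Exact-Count Corpus Contains

Throughout §C.1, $K,N\to\infty$ and (R1) holds. We also assume that (R2) holds or that $\rho=N/K$ is bounded.

For $0<z<z_*$, define the tilted law

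$$\mathbb P_z(x)=p_{\mathcal A}(x)z^{|x|_T}/Z(z).$$

Its mean count $zZ'(z)/Z(z)$ increases continuously from $0$ to $\infty$. Choose $z$ so that the mean is $\rho$. Tilting multiplies the probability of every corpus of total count $N$ by the same factor. It therefore leaves the exact-count law unchanged.

Let $Y$ be the count under $\mathbb P_z$, let $\tau^2$ be its variance, and let $W_J$ be a sum of $J$ independent copies. As a function of $z$, the mean is rational, with a simple zero at $0$ and a simple pole at $z_*$. Moreover $\tau^2=z\,d\rho/dz$ and $\mathbb EY^3=(z\,d/dz)^3Z/Z$. Comparing orders at the two endpoints gives

$$z\asymp\rho\quad(\rho\le1),\qquad 1-z/z_*\asymp1/\rho\quad(\rho\ge1),\tag{1}$$

$$\tau^2\asymp\rho(1+\rho),\qquad \mathbb E|Y-\rho|^3\le C\tau^2(1+\rho).\tag{2}$$

In particular,

$$\frac{1+\rho}{\tau\sqrt K}\asymp\sqrt{\frac1N+\frac1K}\to0.\tag{3}$$

**Lemma C.1 (Local Limit).** *For $K/3\le J\le K$ and $s=\tau\sqrt J$,*

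$$\sup_{l\in\mathbb Z}\left|\sqrt{2\pi}\,s\,\mathbb P_z(W_J=l)-\exp\Big(-\frac{(l-J\rho)^2}{2s^2}\Big)\right|\to0.$$

*Proof.* Let $\phi$ be the characteristic function of $Y-\rho$. We first show that

$$|\phi(t)|\le\exp(-c\min\{\tau^2t^2,1\})\quad(|t|\le\pi),\qquad \tau\max_l\mathbb P_z(Y=l)\le C.\tag{4}$$

We use the identity

$$1-|\phi(t)|^2=\sum_{l,l'}\mathbb P_z(Y=l)\,\mathbb P_z(Y=l')\big(1-\cos((l-l')t)\big).$$

For bounded $\rho$, the terms with $\{l,l'\}=\{0,1\}$ contribute at least $c\tau^2t^2$, and $\tau$ is bounded. This gives (4).

For large $\rho$, put $\ell=\lfloor\rho\rfloor\asymp\tau$. By (R2), (1) and $Z(z)\asymp\rho^h$, all point masses of $Y$ are at most $C/\ell$, and those on $[\ell,2\ell)$ are at least $c/\ell$. Hence

$$1-|\phi(t)|^2\ge\frac c{\ell^2}\sum_{l,l'=1}^{\ell}\big(1-\cos((l-l')t)\big)=c\Big(1-\frac{\sin^2(\ell t/2)}{\ell^2\sin^2(t/2)}\Big).$$

For $|t|\le\pi/\ell$, the middle expression is at least $c\ell^2t^2$. For $\pi/\ell\le|t|\le\pi$, the last denominator is at least $2$. This proves (4).

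By Fourier inversion, it remains to show that $\phi(t/s)^J\mathbf 1\{|t|\le\pi s\}$ converges to $\exp(-t^2/2)$ in $L^1$. Equations (2) and (3) give $s\to\infty$ and Lyapunov's condition, so convergence holds pointwise. On $|t|\le\sqrt J$, (4) supplies the dominating function $\exp(-ct^2)$. By (4) and Parseval's identity, the remaining range contributes at most

$$s\exp(-c(J-2))\int_{-\pi}^{\pi}|\phi|^2\le C\sqrt J\exp(-cJ)\to0.\qquad∎$$

For a nonempty set $F$ of transitions, let $B_F$ be the strings that use a member of $F$. Define $Z_F,d_F,g_F$ as for a single transition. The function $Z_F$ is rational, being $Z$ minus the generating function of the weighted automaton with $F$ deleted.

**Lemma C.2 (Coverage).** *Let $\alpha(B)$ be the probability that the exact-count corpus contains no string of $B$, and put $\lambda(B)=K\,\mathbb P_z(B)$.*

*(i) Eventually, $\alpha(B)\le2\exp(-\lambda(B)/2)$ for every $B$.*

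*(ii) $\lambda(B_F)\asymp K\min\{\rho^{d_F},\rho^{-g_F}\}$.*

*(iii) If $\lambda(B_F)$ is bounded, then $\alpha(B_F)=\exp(-\lambda(B_F))+o(1)$.*

*Proof.* (i) Require only the first $\lceil K/2\rceil$ strings to avoid $B$. This gives

$$\alpha(B)\le(1-\mathbb P_z(B))^{\lceil K/2\rceil}\,\frac{\max_l\mathbb P_z(W_{\lfloor K/2\rfloor}=l)}{\mathbb P_z(W_K=N)}.$$

The ratio tends to $\sqrt2$ by Lemma C.1.

(ii) We have $\mathbb P_z(B_F)=Z_F(z)/Z(z)$. This is positive on $(0,z_*)$ and vanishes to order $d_F$ at $0$ and to order $g_F$ at $z_*$. Apply (1).

(iii) Let $X$ count the corpus strings in $B_F$, and fix $r\ge1$. Let $U$ be the total count of $r$ independent draws from $\mathbb P_z(\cdot\mid B_F)$, independent of $W_{K-r}$. Writing $(a)_r$ for the falling factorial,

$$\mathbb E(X)_r=(K)_r\,\mathbb P_z(B_F)^r\,\frac{\mathbb P(W_{K-r}+U=N)}{\mathbb P_z(W_K=N)}.$$

Here $\mathbb EU=rzZ_F'(z)/Z_F(z)\le Cr(1+\rho)$. By (3), both $U$ and $r\rho$ are $o(\tau\sqrt K)$ in probability. The last ratio therefore tends to $1$, by Lemma C.1 and bounded convergence. Along any subsequence on which $\lambda(B_F)$ converges, the method of factorial moments shows that $X$ is asymptotically Poisson with that mean. ∎

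**Lemma C.3 (Unseen Strings).** *Suppose two pairs $(\mathcal A,T)$ and $(\mathcal A',T')$ give every string outside $B$ the same probability and, when this is positive, the same labels and task positions. Suppose also that some prefix has positive probability and reaches a task state in both, with different labels. Then every learner satisfies*

$$R_{\mathcal A}+R_{\mathcal A'}\ge c\min\{\alpha_{\mathcal A}(B),\alpha_{\mathcal A'}(B)\},$$

*where $c>0$ depends only on the two pairs.*

*Proof.* Pinsker's inequality at that prefix gives $L_{\mathcal A}(\hat p)+L_{\mathcal A'}(\hat p)\ge c$ for every predictor. Conditioned on avoiding $B$, the two labelled corpora have the same law. Integrate over this law. ∎

### C.2 Two Predictors

**Lemma C.4 (Universal Predictor).** *There is a sequential predictor $\mathcal U$, depending only on $\Sigma$, with the following property. Take any DPFA with at most $n$ states, any choice of start state, and any set $S$ of states. On any sequence of EOS-terminated strings of positive probability that visits $S$ a total of $V\ge1$ times,*

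$$\sum_{t:\,q_t\in S}\log\frac{p_{\mathcal A}(\sigma_t\mid q_t)}{\mathcal U(\sigma_t\mid\sigma_{<t})}\le4nk\log(2n+V/k).\tag{5}$$

*Proof.* An expert is a complete deterministic automaton on $\{1,\dots,r\}$ with a marked subset of states. It starts in state $1$ and returns there on EOS. There are $r^{rk}2^r$ such experts. Give each the initial weight $r^{-rk}4^{-r}$, so that the weights over all $r\ge1$ sum to $1$.

An expert is awake when its state is marked. It then predicts by the add-one rule, using the symbols previously seen at that state. Let $\mathcal U$ be the weighted average of the awake experts. Some expert is always awake. After each symbol, multiply each awake expert's weight by the ratio of its probability for that symbol to that of $\mathcal U$.

The total weight remains $1$. Hence, on the positions where a given $n$-state expert is awake, the log loss of $\mathcal U$ exceeds the expert's by at most $nk\log n+n\log4$. Choose the expert that matches $\mathcal A$ and $S$, completing it arbitrarily.

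At a state visited $v$ times, the add-one rule assigns probability $\binom{v+k}{k}^{-1}$ divided by the multinomial coefficient of the symbol counts. Any independent, identically distributed source assigns at most the reciprocal of that coefficient. So the excess loss at this state is at most $\log\binom{v+k}{k}\le k+k\log(1+v/k)$. By concavity, the left side of (5) is at most

$$nk\log n+n\log4+nk+nk\log\Big(1+\frac V{nk}\Big)\le4nk\log(2n+V/k).\qquad∎$$

When the symbols at $S$ are drawn from $p_{\mathcal A}$, the expectation of the left side of (5) equals the expected sum of KL divergences at $S$. The interchange is valid because the summands are bounded below and $\mathbb EV<\infty$.

**Lemma C.5 (Tracing Loss).** *Let $\mathcal A$ be separated and fix a corpus. Define $y\in[0,1]$ so that $y\nu$ is the probability that a fresh string takes an unrecorded transition and afterwards visits $S$. The tracing learner's loss is at most $4nk\,\psi(y)$, where*

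$$\psi(y)=y\log(2n+1/y),\qquad\psi(0)=0.$$

*The function $\psi$ is increasing and concave on $[0,\infty)$.*

*Proof.* Predictions are exact until an unrecorded transition has been taken. Let $V$ count the later visits to $S$. Then $\mathbb P(V\ge1)=y\nu$ and $\mathbb EV\le\nu$, so $y\le1$. If $y=0$, the loss is zero. Otherwise $\mathbb E[V\mid V\ge1]\le1/y$. Apply (5) to the suffix, use Jensen's inequality, and divide by $\nu$. The properties of $\psi$ follow by differentiation. ∎

### C.3 The Window and Its Consequences

**Proof of Theorem 4.1.** (i) If every relevant transition is recorded, then $y=0$ in Lemma C.5. Otherwise the loss is at most $4nk\psi(1)$. By Lemma C.2(ii), each relevant $e$ has $\lambda(B_e)\ge cK_{\rm eff}$. Lemma C.2(i) and a union bound finish the proof.

(ii) Let $\#$ be the unused symbol. For a relevant transition $e$, construct $\mathcal A^e$ as follows. Add a copy of $\mathcal A$, halve all weights in the copy, and give each copied state a $\#$-loop of weight $1/2$. Redirect $e$ to the copy of its target, and delete unreachable states. The new task consists of $T$ and its copy.

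Erasing $\#$ maps the string law of $\mathcal A^e$ to that of $\mathcal A$. It preserves both the count and whether $e$ is used. The two automata therefore have the same count distribution and the same $\alpha(B_e)$. Separation is preserved, since exactly the copied states can emit $\#$.

Strings avoiding $e$ are unaffected. Since $e$ is relevant, some prefix uses $e$ and then reaches $S$, and its labels in the two automata differ. Lemma C.3 gives

$$R_{\mathcal A}+R_{\mathcal A^e}\ge c\,\alpha(B_e).$$

Construct $\mathcal A^-$ from a relevant transition of depth $D$, and $\mathcal A^+$ from one of deficit $H$. Use the first when $N\le K$ and the second otherwise. In either case $\lambda(B_e)\asymp K_{\rm eff}$ is bounded. By Lemma C.2(iii), $\alpha(B_e)$ stays bounded away from zero. ∎

**Proof of Corollary 4.2.** (i) Sufficiency follows from Theorem 4.1(i). For necessity, pass to a subsequence on which $K_{\rm eff}$ is bounded and either $N\le K$ throughout or $N>K$ throughout.

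In the first case, take two separated weightings of the chain in §5 that differ only at $s_D$. Strings visiting $s_D$ have minimum count $D$. By Lemmas C.2 and C.3, no learner is consistent on both.

In the second case $H\ge1$. Let $q_0$ move to a state $s$ on $\mathtt a$, and to $t_1$ on $\mathtt b$. State $s$ either stops or moves on $\mathtt a$ to a state $f$ that always stops. Each of $t_1,\dots,t_H$ has a $\mathtt b$-loop of weight $1/2$, may stop, and may move on $\mathtt a$ to the next state, with $t_{H+1}=f$. Let $T$ contain the loops and both transitions out of $s$.

Then $p_0p_1>0$ and $p_j\asymp j^{H-1}2^{-j}$. The exponents are $(1,H)$, and the transition into $s$ has deficit $H$. Apply the same lemmas to two separated weightings that differ only at $s$.

(ii) Necessity follows from (i), since $D$ and $H$ are arbitrary. For sufficiency, choose a smallest complete deterministic automaton, with outputs among the observed labels, that agrees with the corpus. Mix its predictions with the uniform distribution at weight $1/K$.

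The chosen automaton has at most $n$ states and uses only labels of $\mathcal A$. There are finitely many such candidates. For each candidate that errs on a prefix of positive probability, fix a string of positive probability extending that prefix. By (1), each of these strings $x$ has

$$\mathbb P_z(x)\ge c\min\{\rho^{|x|_T},\rho^{-h}\}=K^{-o(1)}.$$

By Lemma C.2(i), all of them appear except with probability $C\exp(-K^{1-o(1)})$. If they all appear, the loss is at most $-\log(1-1/K)$. It is always at most $\log((k+1)K)$. Thus the risk tends to zero. ∎

**Proof of Corollary 4.5.** Draw $\mathcal A$ from the prior, and obtain $\mathcal A'$ by redrawing the weights at $q$. Almost surely, the two labels at $q$ differ. Let $F$ be the transitions out of $q$. Since $d_F\ge d$, the quantity $\lambda(B_F)$ is bounded for each automaton. Lemmas C.2(iii) and C.3 give $\liminf(R_{\mathcal A}+R_{\mathcal A'})>0$ almost surely. Both automata follow the prior, so Fatou's lemma yields

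$$\liminf\mu_{\rm int}\ge\tfrac12\,\mathbb E\liminf(R_{\mathcal A}+R_{\mathcal A'})>0.\qquad∎$$

### C.4 Proof of Theorem 4.3

Put $p=(1-\gamma/L)/2$. The initial state stops with probability $p$, moves to $s_L$ on $\mathtt a$ with probability $p$, and moves to $s_1$ on $\mathtt b$ with probability $\gamma/L$. State $s_L$ always stops. For $i<L$, state $s_i$ moves to $s_{i+1}$ on either symbol and never stops.

Fix distinct numbers $\theta_i\in(0,1/4]$. The members of the family give $s_i$ the $\mathtt a$-weight $\theta_i$ or $1-\theta_i$. Let $T$ be all transitions out of $s_1,\dots,s_L$. Counts are $0$, $1$ or $L$, and $\nu=p+\gamma\le\frac12+\gamma$. The hypothesis on $N$ implies $N/K\le(1-\gamma)/2$.

The unconditioned probability of total count $N$ with exactly $j$ strings of count $L$ is

$$a_j=\frac{K!\,(\gamma/L)^j\,p^{K-j}}{j!\,(N-jL)!\,(K-N+j(L-1))!}.$$

Since $\gamma/L\le p$, whenever $(j+1)L\le N$ we have

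$$\frac{a_{j+1}}{a_j}\le\frac{N^L}{(K-N)^{L-1}}\le K\Big(\frac{1-\gamma}{1+\gamma}\Big)^L\le K\exp(-2\gamma L)\le\frac12.$$

So, with probability at least $1/2$, the corpus visits none of $s_1,\dots,s_{L-1}$.

Choose the member by independent fair coins, one per state. On that event, the corpus is independent of the coins. The law of the prefix reaching $s_i$ does not depend on coin $i$. The two possible labels at $s_i$ have total variation distance at least $1/2$, so Pinsker's inequality bounds the average divergence there below by $1/8$. The average risk is at least

$$\frac12\cdot\frac1\nu\cdot\frac\gamma L\cdot\frac{L-1}8\ge\frac\gamma{24}.\qquad∎$$

### C.5 Proof of Theorem 4.4

Fix the strings of a corpus with total count $N$. Let $m$ be the number of transitions in the topology, $f_e$ the number of uses of $e$, and $Q'$ the set of visited states. For $q\in Q'$, put

$$r_q=\max_{e,e'}\ \frac{w_e}{\max\{f_e,1\}}\cdot\frac{f_{e'}}{w_{e'}}\ \ge1,$$

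where $e,e'$ leave $q$ and $f_{e'}\ge1$.

**A deterministic bound.** We claim that the quantity $y$ of Lemma C.5 satisfies

$$y\le\frac{(m+1)^n}{N}\prod_{q\in Q'}r_q.\tag{6}$$

Run $\mathcal A$, restarting at $q_0$ after every EOS transition and every unrecorded transition. This defines an irreducible chain on $Q'$. Let $G_q$ be its expected number of visits to $q$ between restarts. The numbers $G_qw_e$, for $e$ leaving $q$, form a circulation on this chain. So do the numbers $f_e$, whose support is strongly connected.

Set $x_q=G_q\min_e w_e/f_e$, taking the minimum over transitions out of $q$ with $f_e\ge1$. Every $e$ leaving $q$ then satisfies

$$x_qf_e\le G_qw_e\le r_qx_q\max\{f_e,1\}.\tag{7}$$

Number the states so that $x_1\ge\dots\ge x_l$. For $i<l$, the circulation $f$ carries the same amount $F\ge1$ into and out of $\{1,\dots,i\}$. Balancing the other circulation across this cut and using (7) gives

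$$x_iF\le(F+m)\max_{i'>i}r_{i'}x_{i'}.$$

Hence $x_i\le(m+1)r_{i'}x_{i'}$ for some $i'>i$. Iterating along increasing indices yields

$$r_ix_i\le(m+1)^{n-1}x_l\prod_qr_q\qquad\text{for every }i.$$

The probability $y\nu$ is at most the sum of $G_qw_e$ over transitions with $f_e=0$. By (7), this sum is at most $m\max_i r_ix_i$. Summing the left inequality of (7) over $T$ gives $\nu\ge x_lN$. These bounds prove (6).

**Averaging over the posterior.** Given the strings, without their labels, the weights of different states remain independent. Each Dirichlet parameter $\beta_e$ becomes $\beta_e+f_e$. For distinct Dirichlet coordinates with $f_{e'}\ge1$,

$$\mathbb E\frac{w_e}{w_{e'}}=\frac{\beta_e+f_e}{\beta_{e'}+f_{e'}-1}\le C\,\frac{\max\{f_e,1\}}{f_{e'}}.$$

Bounding the maximum by a sum gives $\mathbb Er_q\le C$ at every free state.

At a pinned state, let $a_q$ and $b_q$ count its EOS and non-EOS uses. The Dirichlet moments give, for non-EOS transitions,

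$$\mathbb E\frac{w_e}{\max\{f_e,1\}}\le\frac C{1+b_q},\qquad \mathbb E\frac{f_{e'}}{w_{e'}}\le C(1+b_q).$$

The EOS weight is constant. Therefore $\mathbb Er_q\le C(1+\Lambda_q)$, where

$$\Lambda_q=\frac{a_q+b_q}{1+\min\{a_q,b_q\}}.$$

Let $\Lambda$ be the maximum over pinned states, or $0$ if there are none. By (6) and independence, $\mathbb E[y\mid\text{strings}]\le C(1+\Lambda)^j/N$.

**Averaging over corpora.** Without conditioning, the stopping decisions at a pinned state form an initial segment of an independent Bernoulli sequence with fixed parameter in $(0,1)$. If $\Lambda_q>t$, then for some $i>t$ one outcome occurs fewer than $i/t$ times among the first $i$ decisions. For large $t$, Hoeffding's inequality and a sum over $i$ give $\mathbb P(\Lambda>t)\le C\exp(-ct)$.

Conditioning on the count multiplies this bound by at most $1/P_N$. Integrating the tail gives

$$\mathbb E[y\mid\text{count}=N]\le C\big(1+\log(1/P_N)\big)^j/N.$$

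Lemma C.5 and Jensen's inequality complete the proof. ∎

### C.6 Proof of Theorem 4.6

**Upper bound.** Choose $J$ uniformly from $\{0,\dots,K\}$. Run $\mathcal U$ through the first $J$ strings, then let it continue on the test prefix.

The corpus consists of $M$ independent task-containing strings and $K-M$ independent task-free strings, in uniformly random order. Since the task is state-level, the loss is $1/\nu_+$ times the expected sum of divergences at $S$ along a fresh task-containing string.

Insert that fresh string after position $J$. The result is an at-least-once corpus with parameters $(K+1,M+1)$, and the inserted string is uniform among its task-containing strings. Put $N'=(M+1)\nu_+$. The risk is therefore $1/N'$ times the expected total divergence of $\mathcal U$ at $S$ on the enlarged corpus.

Condition on which positions hold task-containing strings. Once a string reaches $S$, it is certain to contain the task. Its symbols at $S$ thus follow $p_{\mathcal A}$. Lemma C.4 and Jensen's inequality bound the risk by

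$$4nk\log(2n+N'/k)/N'.$$

This expression decreases in $N'$, which proves (i).

**Lower bound.** Let $q_0$ stop or move to $q_1$ with equal probability. Let $q_1$ enter a gadget with probability $1/(2M)$ and stop otherwise. The set $S$ contains every state except $q_0$. The gadget will have a random parameter $\theta$ and an expected $2N$ visits per entry. Hence $M\nu_+=M+N\in[N,2N]$.

With probability $(1-1/(2M))^M\ge1/2$, no training string enters the gadget. On this event, the labelled corpus is independent of $\theta$. Let $X$ be the gadget's output on a test string. By the chain rule, any predictor independent of $\theta$ incurs average total divergence at least the mutual information $I(\theta;X)$ inside the gadget. The average risk is therefore at least

$$\frac12\cdot\frac{I(\theta;X)}{2M\nu_+}\ge\frac{I(\theta;X)}{8N}.\tag{8}$$

We use two gadgets.

*Unknown transitions.* Put $\ell=\lfloor\log_2n\rfloor-2$ and $P=2^\ell k$. Let $\theta$ be a uniformly random map from $\{\mathtt a,\mathtt b\}^\ell\times\Sigma$ to $\{\mathtt a,\mathtt b\}^\ell$. Before each round, the gadget stops with probability $1/t$. In a round it emits a uniform binary word $u$ of length $\ell$, a uniform symbol $\sigma$, and then $\theta(u,\sigma)$.

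Storing the emitted prefix of $u$, or the remaining suffix of $\theta(u,\sigma)$, takes at most $2^{\ell+2}-3\le n-2$ states. Choose $t$ so that $1+(2\ell+1)(t-1)=2N$. The assumption on $N$ gives $t\ge P$.

Each of the first $P/2$ rounds occurs with probability at least $1/2$. If it occurs, it uses a new pair $(u,\sigma)$ with probability at least $1/2$. Each new pair reveals $\ell$ independent fair bits of $\theta$. Hence

$$I(\theta;X)\ge\tfrac18P\ell\log2\ge c\,nk\log n.$$

*Unknown weights.* Take a cycle of $n-2$ states, each stopping with probability $1/(2N)$. Otherwise state $i$ emits a symbol from $\theta_i$ and advances. Draw the $\theta_i$ independently and uniformly from the simplex over $\Sigma$. The output length is independent of $\theta$ and is at least $N$ with probability at least $1/2$. In that case, each state supplies at least $t=\lfloor N/(n-2)\rfloor$ samples.

The first $k-1$ coordinates of $\theta_i$ have differential entropy $-\log(k-1)!\ge-(k-1)\log(k-1)$. Empirical frequencies from $t$ samples estimate them with total mean squared error at most $1/t$. The Gaussian maximum-entropy bound then limits their conditional entropy to $\frac{k-1}2\log\frac{18}{(k-1)t}$. Consequently,

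$$I(\theta;X)\ge\frac{(n-2)(k-1)}4\log\frac{t}{18(k-1)}\ge c\,nk\log\frac N{nk},$$

provided the universal constant $C$ is large enough.

Since $\log n+\log(N/(nk))=\log(N/k)$, one of the two gadgets has $I(\theta;X)\ge c\,nk\log(N/k)$. Equation (8) proves (ii). ∎
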